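\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\mathsf T}

\begin{document}
\title[Benign forms on ellipsoids]{Every nonsingular cubic form is benign on some ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A form is benign if it has no spurious local minimum on the Euclidean unit
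sphere. We ask which forms become benign after a linear change of variables,
that is, on some ellipsoid. We prove that every nonsingular real cubic form
does, in every dimension. More precisely, a nonzero cubic admits an ellipsoid
on which all second-order points are global minimizers if and only if its
Hessian is indefinite at every nonzero singular point. Except for the
ternary cubic $x_1x_2x_3$, one can arrange that there are exactly one or
three minimizers. The result is specific to cubics: for every degree $d\ge4$
and dimension $n\ge5$, an open set of forms has spurious minima on all
ellipsoids. Finally, Gaussian cubics and quartics, which have exponentially
many spurious minima on the sphere, are with high probability robustly benign
on an ellipsoid whose axis ratio is bounded independently of the dimension.
\end{abstract}
\maketitle

\section{Introduction}

Let $\cH_{n,d}$ be the space of real forms of degree $d$ in $n$ variables.
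The problem of minimizing $f\in\cH_{n,d}$ on the sphere $\Sph^{n-1}$ is an
eigenvalue problem for $d=2$ and is NP-hard already for $d=3$
\cite{HillarLim}. A local minimizer that is not global is \emph{spurious},
and a form without such points is \emph{benign}. It is \emph{robustly benign}
if all nearby forms are benign too. Lasserre \cite{Lasserre2026} constructed
several benign families of cubics and quartics, and showed that the benign
and the non-benign cubics both have nonempty interior in $\cH_{n,3}$.

Benignity involves two objects, a form and a Euclidean norm, and it is
natural to ask which of them is responsible for the spurious minima. For a
positive definite matrix $A$, consider the problem
\begin{equation}\label{eq:problem}
 \min\{\,f(x):x\in\cE_A\,\},\qquad \cE_A:=\{x\in\R^n:x^\tr Ax=1\}.
\end{equation}
This is the spherical problem for the form $u\mapsto f(A^{-1/2}u)$. Our
question is the following.
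\begin{center}
\emph{Given a form $f$, is there an ellipsoid $\cE_A$ on which $f$ is benign?}
\end{center}
Equivalently, which orbits of $GL_n(\R)$ meet the benign class? One might
expect few of them to do so. There are only $\binom{n+1}2$ parameters in $A$,
whereas a Gaussian form of degree $d\ge3$ has exponentially many spurious
minima on the sphere \cite{ABC,Subag2017}.

We have not found this question in the literature, but several works are
close to it. The critical points of \eqref{eq:problem} are the
$D$-eigenvectors of Qi, Wang and Wu \cite{QiWangWu}. In tensor decomposition,
whitening chooses $A$ so that a sum of cubes of independent linear forms
becomes orthogonally decomposable \cite{AGHKT}; it produces one local
minimizer for each summand. Maccioni \cite{Maccioni} bounds from below the
number of real critical points of binary and ternary forms in terms of the
topology of their zero sets, and proves sharpness by letting the form vary.
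Kozhasov, Muniz, Qi and Sodomaco \cite{KMQS} vary the inner product on the
space of tensors in order to minimize the number of \emph{complex} critical
points for a generic tensor. Finally, the landscape of a Gaussian form is
known to become trivial when a strong linear term is added to it
\cite{BCNS,Fyodorov}, which is also the mechanism behind the height family of
\cite{Lasserre2026}. Here nothing is added to the form.

\subsection{Contribution}
\begin{enumerate}
\item We show that \emph{every} cubic form without a real singular point
$x\ne0$ is benign on some ellipsoid (Theorem \ref{thm:cubic}). In fact we
characterize the cubics that admit an ellipsoid on which every point
satisfying the second-order necessary condition is a global minimizer. The
proof is a reduction of the dimension that always ends at one of the three
forms
\[
 x_1^3,\qquad x_1^3-3x_1x_2^2,\qquad x_1x_2x_3 .
\]
\item We show that degree three is the last degree with this property. For
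$d\ge4$ and $n\ge5$, a nonempty open subset of $\cH_{n,d}$ consists of forms
that are benign on no ellipsoid (Theorem \ref{thm:quartic}).
\item For Gaussian cubics and quartics we show that a \emph{bounded}
distortion of the sphere is enough, and that it gives robust benignity
(Theorem \ref{thm:gauss}). The ellipsoid has at most three distinct
semi-axes, and their lengths do not depend on $n$. One such ellipsoid is
obtained from one gradient and one Hessian of $f$. Another lies in the unit
ball and preserves both the spherical minimum and the spherical minimizer.
\end{enumerate}
These are statements about landscapes. Changing $A$ changes the problem
\eqref{eq:problem}, and the last ellipsoid in (3) depends on the spherical
minimizer, so there is no conflict with NP-hardness.

\section{Ellipsoids and optimality conditions}

Let $T=T_f$ be the symmetric $d$-linear form with $f(x)=T[x,\dots,x]$.
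Partial contractions are viewed as vectors or symmetric matrices, so that
\[
 \nabla f(x)=d\,T[x^{d-1}],\qquad \nabla^2f(x)=d(d-1)\,T[x^{d-2}].
\]
We write $\|T\|$ for the maximum of $|T[u_1,\dots,u_d]|$ over unit vectors.
Two forms are \emph{equivalent} if they differ by an invertible real linear
change of variables.

As in \cite{Lasserre2022,Lasserre2026}, FONC and SONC denote the first- and
second-order necessary conditions for a local minimum. Let $\cS_A(f)$ be the
set of points of $\cE_A$ that satisfy both. Such a point is
\emph{nondegenerate} if the intrinsic Hessian is positive definite there.
For $x\ne0$ put $\mu:=f(x)/x^\tr Ax$. Then the ray $\R_+x$ meets $\cS_A(f)$
if and only if
\begin{equation}\label{eq:sonc}
 T[x^{d-1}]=\mu Ax,\qquad
 (d-1)\,T[x^{d-2}]\succeq\mu\Bigl(A+(d-2)\frac{Axx^\tr A}{x^\tr Ax}\Bigr).
\end{equation}
Indeed, for $A=I$ and $\|x\|=1$ the first relation is FONC. Given FONC, the
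difference of the two sides of the second relation annihilates $x$, and on
$x^\perp$ it is $1/d$ times the intrinsic Hessian; this is the matrix test of
\cite[Theorem 4.2]{Lasserre2026}. The general case follows by homogeneity and
a change of variables. Since $0\preceq Axx^\tr A/x^\tr Ax\preceq A$,
\eqref{eq:sonc} implies
\begin{equation}\label{eq:weak}
 T[x^{d-2}]\succeq-|\mu|\,A .
\end{equation}

\begin{definition}
The form $f$ is \emph{strictly benign} on $\cE_A$ if every point of
$\cS_A(f)$ is a global minimizer of \eqref{eq:problem}.
\end{definition}

This is the condition $\Delta_f=\emptyset$ of \cite[\S4.2]{Lasserre2026}. It
implies benignity, and it means that every other critical point has a
direction of negative curvature. We also use the following criterion from
\cite[\S4.3]{Lasserre2026}.

\begin{proposition}[Robustness \cite{Lasserre2026}]\label{prop:robust}
If $\cS_A(f)$ consists of one nondegenerate point ($d$ odd), or of one
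antipodal pair of nondegenerate points ($d$ even), then $f$ is robustly
benign on $\cE_A$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:sonc} is closed in $(f,x)$. Hence for $\tilde f$ near $f$
the set $\cS_A(\tilde f)$ lies near $\cS_A(f)$. By the implicit function
theorem it consists of one point or of one antipodal pair.
\end{proof}

We use freely the basic theory of semialgebraic sets: partition into finitely
many manifolds, the formula for the dimension of fibres, semialgebraic
choice, and differentiability of semialgebraic maps on a dense open set
\cite{BCR,vdD}.

\section{Benign ellipsoids for cubic forms}

\subsection{An exact criterion}

Call a cubic form \emph{admissible} if $\nabla^2f(x)$ has both a positive and
a negative eigenvalue at every real $x\ne0$ with $\nabla f(x)=0$. The
condition is empty for nonsingular cubics. In particular it holds outside the
discriminant hypersurface of $\cH_{n,3}$.

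\begin{theorem}[Cubic forms]\label{thm:cubic}
Let $n\ge2$ and $0\ne f\in\cH_{n,3}$. Then $f$ is strictly benign on some
ellipsoid if and only if it is admissible.

If $f$ is admissible, $A$ can be chosen so that $\cS_A(f)$ consists of
exactly one or exactly three points, all of them nondegenerate global
minimizers. The only exception is when $n=3$ and $f$ is equivalent to
$x_1x_2x_3$; then the same holds with four points.
\end{theorem}

The idea of the proof is to flatten the ellipsoid onto a subspace $W$ along
which one can always descend, and to iterate.

\subsection{Trap-free subspaces}

\begin{definition}
Let $f$ be a cubic form and $W\subset\R^n$ a subspace. A nonzero vector
$x\in\R^n$ is a \emph{$W$-trap} if
\[
 T[x,x,w]=0\quad\text{and}\quad T[x,w,w]\ge0\qquad\text{for all }w\in W.
\]
The subspace $W$ is \emph{trap-free} if there is no $W$-trap.
\end{definition}

Thus a $W$-trap is a second-order point, in the sense of Ahmadi and Zhang
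\cite{AhmadiZhang}, of the cubic polynomial $f|_{x+W}$. Since $T[-x]=-T[x]$,
the form $f$ is admissible exactly when $\R^n$ is trap-free. If $W$ is
trap-free, then $W\neq0$, the restriction $f|_W$ is admissible, and every
subspace containing $W$ is trap-free. By compactness of the sphere, so is
every subspace close to $W$ in the Grassmannian.

The following notion will carry the induction.

\begin{definition}
A cubic form in $n\ge2$ variables is \emph{of type $k$} if, for some $A$, the
set $\cS_A(f)$ consists of $k$ nondegenerate global minimizers
$p_1,\dots,p_k$, and the matrices $p_ip_i^\tr$ are linearly independent. By
convention a nonzero cubic in one variable is of type $1$, and $p_1$ is the
unit vector at which it is negative.
\end{definition}

Equivalent forms have the same types.

\begin{proposition}[Extension from a trap-free subspace]\label{prop:extend}
Let $W\subsetneq\R^n$ be trap-free. If $f|_W$ is of type $k$, then so is $f$.
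\end{proposition}

\begin{proof}
Choose coordinates $x=(y,z)$ in which $W=\{z=0\}$ and $g:=f|_W$ is of type
$k$ with respect to the identity matrix. Let $p_1,\dots,p_k\in W$ be its
minimizers and $g_\star<0$ its minimum. Put
\[
 F_\varepsilon(y,z):=f(y,\varepsilon z),\qquad
 A_s:=I+\sum_{j=1}^ks_jp_jp_j^\tr,\qquad
 \varphi_{\varepsilon,s}(u):=\frac{F_\varepsilon(u)}{(u^\tr A_su)^{3/2}},
\]
where $s\in\R^k$ is small and $u\in\Sph^{n-1}$. For $\varepsilon>0$ the form
$F_\varepsilon$ is equivalent to $f$, and radial projection identifies
$\varphi_{\varepsilon,s}$ with the restriction of $F_\varepsilon$ to
$\cE_{A_s}$. The limit $F_0$ is the zero-extension of $g$ studied in
\cite[\S4.1]{Lasserre2026}.

\medskip\noindent
Step 1: the limit landscape.
Let $(y,z)\in\cS_I(F_0)$ have value $\mu\ne0$. The $z$-components of
\eqref{eq:sonc} give $z=0$ and $\mu<0$. The $y$-components then show that the
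point is one of the $p_i$. Conversely, each $p_i$ is a nondegenerate
minimizer of $F_0$, because the intrinsic Hessian there is the direct sum of
that of $g$ and of $-3g_\star I$.

\medskip\noindent
Step 2: equalizing the values.
By the implicit function theorem, there are disjoint open neighborhoods $U_i$
of the $p_i$ in $\Sph^{n-1}$ such that, for small $(\varepsilon,s)$, the
function $\varphi_{\varepsilon,s}$ has exactly one critical point in each
$U_i$. This point is a nondegenerate local minimizer and depends smoothly on
$(\varepsilon,s)$. Its value $v_i(\varepsilon,s)$ satisfies
\[
 v_i(0,0)=g_\star,\qquad
 \frac{\partial v_i}{\partial s_j}(0,0)=-\frac32\,g_\star\,(p_i^\tr p_j)^2 .
\]
The numbers $(p_i^\tr p_j)^2$ form the Gram matrix of the $p_ip_i^\tr$, which
is invertible. Hence there is $s(\varepsilon)\to0$ such that
$v_i(\varepsilon,s(\varepsilon))=g_\star$ for all $i$.

\medskip\noindent
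Step 3: exclusion of other SONC points.
Suppose that, along a sequence $\varepsilon\downarrow0$, a unit vector
$u_\varepsilon=(y_\varepsilon,z_\varepsilon)\notin\bigcup U_i$ satisfies
\eqref{eq:sonc} for $F_\varepsilon$ and $A_{s(\varepsilon)}$, with multiplier
$\mu_\varepsilon$. We may assume that $u_\varepsilon\to u$. Then
$u\in\cS_I(F_0)\setminus\bigcup U_i$, so Step 1 gives
$\mu_\varepsilon\to F_0(u)=0$.

Let $x_\varepsilon:=(y_\varepsilon,\varepsilon z_\varepsilon)$,
$r_\varepsilon:=\|x_\varepsilon\|>0$ and
$\hat x_\varepsilon:=x_\varepsilon/r_\varepsilon$. For small $\varepsilon$ the
matrix $A_{s(\varepsilon)}$ has its spectrum in $[1/2,2]$, and it is block
diagonal with respect to $(y,z)$. As $\|y_\varepsilon\|\le r_\varepsilon$,
relations \eqref{eq:sonc} and \eqref{eq:weak} give, for every unit $w\in W$,
\[
 |T[\hat x_\varepsilon,\hat x_\varepsilon,w]|\le\frac{2|\mu_\varepsilon|}{r_\varepsilon},
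 \qquad
 T[\hat x_\varepsilon,w,w]\ge-\frac{2|\mu_\varepsilon|}{r_\varepsilon}.
\]
Moreover $|\mu_\varepsilon|\le2|f(x_\varepsilon)|\le2\|T\|r_\varepsilon^3$,
and therefore
\[
 |\mu_\varepsilon|/r_\varepsilon\le(2\|T\|)^{1/3}|\mu_\varepsilon|^{2/3}\longrightarrow0 .
\]
Any limit point of $\hat x_\varepsilon$ is thus a $W$-trap, a contradiction.

So for small $\varepsilon>0$ the only SONC points are the $k$ points of
Step 2. They have the same value and include a global minimizer. Linear
independence of their rank-one matrices persists by continuity.
\end{proof}

The main point is that the reduction can almost always be carried out.

\begin{proposition}[Existence of a trap-free hyperplane]\label{prop:key}
Let $n\ge3$ and let $f\in\cH_{n,3}$ be admissible. Then $f$ has a trap-free
hyperplane, unless $n=3$ and $f$ is equivalent to $x_1x_2x_3$.
\end{proposition}

The proof is given in \S\ref{app:key}.

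\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Suppose that $f$ is not admissible. An $\R^n$-trap satisfies \eqref{eq:sonc}
with $\mu=0$ for every $A$, while the minimum of a nonzero odd form is
negative. So $f$ is strictly benign on no ellipsoid.

Next consider $x_1x_2x_3$ on $\Sph^2$. Its critical points are the six points
on the axes, where the intrinsic Hessian is indefinite, and the eight points
$(\pm1,\pm1,\pm1)/\sqrt3$. Four of these are global minimizers with intrinsic
Hessian $\frac2{\sqrt3}I$, and their antipodes are nondegenerate maximizers.
The matrix $((p_i^\tr p_j)^2)$ has diagonal entries $1$ and off-diagonal
entries $1/9$, so it is invertible. Hence $x_1x_2x_3$ is of type $4$. Its
negative set has four components, so no ellipsoid gives fewer local
minimizers.

We show by induction on $n\ge1$ that every other admissible cubic is of type
$1$ or $3$. For $n=1$ this is our convention.

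An admissible binary cubic has no repeated factor, so it is equivalent to
$x_1^3+x_2^3$ or to $x_1^3-3x_1x_2^2$. In the first case the line spanned by
$e=(1,1)$ is trap-free, because $T[x,x,e]=\|x\|^2$, and Proposition
\ref{prop:extend} gives type $1$. The second form equals $\cos3\theta$ on the
circle. Its three minimizers lie on distinct lines, so it is of type $3$.

Let $n\ge3$, and let $W$ be a hyperplane given by Proposition \ref{prop:key}.
If $n\ne4$, the induction hypothesis applies to $f|_W$, and Proposition
\ref{prop:extend} concludes. If $n=4$ we must also make sure that $f|_W$ is
not equivalent to $x_1x_2x_3$. The form $f$ is not a product of three complex
linear forms: their common kernel would be nonzero and stable under
conjugation, and a real vector $x\ne0$ in it would satisfy $T[x]=0$. So $f$
has an irreducible complex factor of degree at least two. By Bertini's
theorem, this factor remains irreducible on a general hyperplane of
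$\mathbb C^4$. The real hyperplanes near $W$ are trap-free and Zariski dense,
so we may replace $W$ by one on which $f$ is not a product of linear forms.
\end{proof}

\begin{example}
If $T[e]\succ0$ for some $e$, then $\R e$ is trap-free. Hence $f$ is of type
$1$, and it is robustly benign on some ellipsoid by Proposition
\ref{prop:robust}. With $e=(1,\dots,1)$, this applies to the cubic
$\sum a_ix_i^3$, $0<a_1<\dots<a_n$, which is the basic non-benign example of
\cite[\S3]{Lasserre2026}.
\end{example}

\begin{remark}[Some hypothesis is needed]\label{rem:node}
Let $f(t,y)=t\|y\|^2+c(y)$, with $c$ an arbitrary cubic. On every ellipsoid,
the point on the ray through $(1,0)$ is a nondegenerate local minimizer of
value $0$. So $f$ is not even benign on any ellipsoid. This minimizer
persists, and stays spurious, under small changes of $(f,A)$. By compactness,
the axis ratio needed in Theorem \ref{thm:cubic} tends to infinity as an
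admissible cubic approaches $f$.
\end{remark}

\begin{remark}[One minimizer is not always possible]\label{rem:two}
If $\{f<0\}$ is disconnected, then on every ellipsoid each of its components
contains a local minimizer. This is the case for all cubics near the eikonal
cubic $t^3-3t\|y\|^2$, which on the sphere is negative at $t=-1$ and $t=1/2$
and positive at $t=-1/2$. For this open set of cubics, benignity can only come
from an exact tie between separate minima, as arranged in Step 2 above.
\end{remark}

\section{An obstruction for quartic and higher-degree forms}

From degree four on, the set $\{f<0\}$ can have too many components for their
minima to be tied by the choice of $A$.

\begin{theorem}[Forms that are never benign]\label{thm:quartic}
Let $d\ge4$ and $n\ge5$. There is a nonempty open subset of $\cH_{n,d}$ whose
elements have a spurious local minimizer on every ellipsoid $\cE_A$.
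\end{theorem}

\begin{proof}
Let $V:=\{1\}\times\{-1,1\}^{n-1}$. The squarefree monomials in
$x_2,\dots,x_n$ are linearly independent on $V$. Hence the evaluation map
$\cH_{n,d}\to\R^V$ has rank at least
\[
 \sum_{j=0}^4\binom{n-1}{j}=1+\binom n2+\binom n4>\binom{n+1}2 ,
\]
where we used $\binom n4\ge n$. In the hyperplane $\{x_1=1\}$ choose disjoint
closed balls $D_v$ centered at the points $v\in V$. Take them so small that
evaluation at any points $x_v\in D_v$ still has rank larger than
$\binom{n+1}2$. The same then holds for any points $x_v$ of the cones
$C_v:=\{\lambda x:\lambda>0,\ x\in D_v\}$.

For small $\varepsilon>0$ the form
\[
 f_0(x):=x_1^{d-4}\Bigl(\sum_{i=2}^n(x_i^2-x_1^2)^2-\varepsilon x_1^4\Bigr)
\]
is negative at each $v$ and positive on the boundary of each $D_v$. So is
every form in a small open ball $\mathcal U$ around $f_0$. For
$f\in\mathcal U$ and any $A$, the minimum of $f$ on $\cE_A\cap C_v$ is
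therefore negative, and it is attained at a local minimizer of
\eqref{eq:problem}.

If $f$ is benign on $\cE_A$, all these values coincide, and we may rescale $A$
so that they equal $-1$. Hence $f$ lies in the semialgebraic set $\mathcal B$
of forms in $\mathcal U$ for which there exist $A\succ0$ and points
$x_v\in C_v$ with
\begin{equation}\label{eq:tie}
 x_v^\tr Ax_v=1,\qquad f(x_v)=-1,\qquad \nabla f(x_v)=-d\,Ax_v\qquad(v\in V).
\end{equation}
Suppose that $\mathcal B$ has an interior point. Then on some open subset of
$\mathcal B$ we may choose $A$ and the $x_v$ as $C^1$ functions of $f$. Fix
$f$ in this subset, and differentiate the first two relations of
\eqref{eq:tie} in an arbitrary direction $g\in\cH_{n,d}$. Using the third
relation we obtain
\[
 g(x_v)=d\,x_v^\tr A\dot x_v=-\frac d2\,x_v^\tr\dot A\,x_v\qquad(v\in V).
\]
As $\dot A$ is symmetric, evaluation at the $x_v$ has rank at most
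$\binom{n+1}2$, a contradiction. A semialgebraic set without interior points
is nowhere dense, so $\mathcal U\setminus\overline{\mathcal B}$ is the
required open set.
\end{proof}

\section{Robustly benign Gaussian cubics and quartics}

Remarks \ref{rem:node} and \ref{rem:two} and Theorem \ref{thm:quartic}
describe three limitations: the ellipsoid may have to be very eccentric,
benignity may depend on a tie, and for quartics there may be no suitable
ellipsoid. None of them affects a typical form in high dimension. Consider
the Gaussian (Kostlan) form
\begin{equation}\label{eq:kostlan}
 f(x)=\sum_{i_1,\dots,i_d=1}^n\xi_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d},
\end{equation}
whose coefficients are independent standard normal variables.

\begin{theorem}[Bounded distortion suffices]\label{thm:gauss}
There are absolute constants $1<a<b$ and $c>0$ with the following property.
Let $d\in\{3,4\}$, let $n$ be large, and let $f$ be given by
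\eqref{eq:kostlan}. With probability at least $1-\exp(-cn)$, the set
\[
 \Lambda:=\{e\in\Sph^{n-1}:f(e)\le-\sqrt n/100\}
\]
is nonempty, and for every $e\in\Lambda$ there is a symmetric matrix $A$ such
that:
\begin{enumerate}
\item $Ae=e$ and the spectrum of $A$ is contained in $\{1,a,b\}$;
\item $\cS_A(f)$ is a single nondegenerate point if $d=3$, and a single
antipodal pair of nondegenerate points if $d=4$. In particular $f$ is
robustly benign on $\cE_A$;
\item if $e$ is a critical point of $f$ on the sphere, then $e\in\cS_A(f)$.
\end{enumerate}
\end{theorem}

One may take for $e$ a global minimizer on the sphere. Then $\cE_A$ lies
between the spheres of radii $b^{-1/2}$ and $1$, and \eqref{eq:problem} has
the same value as the spherical problem and is solved by $e$, but all spurious
minima have disappeared. One may equally take for $e$ a spurious minimizer or
a saddle point in $\Lambda$. It then becomes the only local minimizer, up to
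sign if $d=4$.

The theorem rests on a quantitative form of two successive reductions
$\R e\subset W\subset\R^n$.

\begin{proposition}[An explicit ellipsoid]\label{prop:three}
Let $d\in\{3,4\}$, $n\ge2$, $\|T\|\le1$ and $0<\eta\le1$. Let
$\R^n=\R e\oplus N\oplus Z$ be an orthogonal decomposition with $\|e\|=1$,
and put $S:=T[e^{d-2}]$. Assume that
\begin{itemize}
\item[(i)] $x^\tr Sx\le-\eta\|x\|^2$ for all $x\in\R e\oplus N$;
\item[(ii)] for each unit $x\in\R^n$ with $x^\tr Sx>-\eta/2$, there is a unit
$v\in N$ with $T[x^{d-2},v,v]\le-\eta$.
\end{itemize}
Then conclusions (2) and (3) of Theorem \ref{thm:gauss} hold for
\[
 A=[1]\oplus aI_N\oplus bI_Z,\qquad a=(100/\eta)^2,\quad b=8a/\eta^2 .
\]
\end{proposition}

\begin{proof}
Let $x=te+y+z$, with $y\in N$ and $z\in Z$, be a Euclidean unit vector
satisfying \eqref{eq:sonc}. Then $|\mu|\,\|Ax\|\le1$.

\medskip\noindent
Step 1: the multiplier is not small.
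We claim that $x^\tr Sx\le-\eta/2$. Otherwise (ii) and \eqref{eq:weak} give
$|\mu|a\ge\eta$, so that $\|z\|\le1/(|\mu|b)\le a/(\eta b)=\eta/8$. By (i)
and $\|S\|\le1$,
\[
 x^\tr Sx\le-\eta(1-\|z\|^2)+3\|z\|\le-\eta+4\|z\|\le-\eta/2,
\]
a contradiction. If $d=3$, then $x^\tr Sx=T[x,x,e]=\mu t$ by
\eqref{eq:sonc}. If $d=4$, then $x^\tr Sx=T[x,x,e,e]\ge-|\mu|$ by
\eqref{eq:weak}. In both cases $|\mu|\ge\eta/2$.

\medskip\noindent
Step 2: localization.
We now have $\|Ax\|\le2/\eta$, and so
\[
 a\|y\|^2+b\|z\|^2\le\|Ax\|^2/a\le50^{-2},\qquad x^\tr Ax\ge1 .
\]
Let $g(u):=f(A^{-1/2}u)$ and
$\mathcal C:=\{u\in\Sph^{n-1}:e^\tr u\ge0.95\}$. The SONC points of $g$ on the
sphere are the points $A^{1/2}x/\|A^{1/2}x\|$ with $x$ as above. Hence they
all lie in $\mathcal C\cup(-\mathcal C)$.

\medskip\noindent
Step 3: convexity on the cap.
Let $g_0(u):=f(e)(e^\tr u)^d$. Since $\|A^{-1/2}-ee^\tr\|\le a^{-1/2}$, we
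have $\|T_g-T_{g_0}\|\le d\,a^{-1/2}$. At any unit $u$, the Riemannian Hessian
of $g$ in a unit direction $v\perp u$ is
$d(d-1)T_g[u^{d-2},v,v]-d\,g(u)$. By (i), $f(e)\le-\eta$. For
$u\in\mathcal C$, the corresponding quantity for $g_0$ is therefore
\[
 d\,|f(e)|\,(e^\tr u)^{d-2}\bigl((e^\tr u)^2-(d-1)(e^\tr v)^2\bigr)\ge\eta,
\]
because $(e^\tr u)^2\ge0.9$ and $(e^\tr v)^2\le0.1$. Passing from $g_0$ to $g$
changes it by at most $d^3a^{-1/2}\le0.64\,\eta$. So the Hessian of $g$ is
positive definite on the geodesically convex cap $\mathcal C$, and
$\mathcal C$ contains at most one critical point.

If $d=3$, the Hessian is negative definite on $-\mathcal C$, which therefore
contains no SONC point. If $d=4$, the form $g$ is even. As a global minimizer
exists, (2) follows, robustness being given by Proposition \ref{prop:robust}.
Finally, if $e$ is a spherical critical point of $f$, then it is one of $g$,
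since $Ae=e$. As $e\in\mathcal C$, this proves (3).
\end{proof}

To apply the proposition we choose a subspace $N$ of dimension about $n/4$ on
which $S$ is negative, but only slightly so. Then (i) holds. Away from
$\pm e$, the part of the Hessian that is independent of $S$ dominates on $N$,
and this gives (ii). The details are in \S\ref{app:gauss}.

\section{Conclusion}

For a nonsingular cubic, spurious minima are never a property of the form
alone, since a linear change of variables removes all of them. In degree four
and higher they can be intrinsic, and stably so. For Gaussian cubics and
quartics they are removed by a change of variables with bounded condition
number.

We have not determined which cubics are \emph{robustly} benign on some
ellipsoid. A definite Hessian at one point is sufficient, while Remark
\ref{rem:two} exhibits cubics for which ties are unavoidable. Also open are
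the case of quartics in three or four variables, and plain benignity for those
non-admissible cubics whose zero-valued SONC points are not local minimizers.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

\begin{proof}
Let $L:=\{T[x]:x\in\R^n\}$, a space of symmetric matrices. By admissibility
the map $x\mapsto T[x]$ is injective, so $\dim L=n$. It suffices to find a
proper trap-free subspace.

\medskip\noindent
$\bullet$ Step 1: the case where $L$ contains a nonzero semidefinite matrix.
Choose $e$ such that $T[e]\succeq0$ has maximal rank $r\ge1$, and let
$N:=\ker T[e]$. Then $e\notin N$, since otherwise $e$ would be an
$\R^n$-trap. Hence $f(e)>0$. If $e\in W$, every $W$-trap $x$ satisfies
$T[e,x,x]=0$, and so $x\in N$.

\emph{Suppose that $r=n$.} Then $\R e$ is trap-free.

\emph{Suppose that $2\le r\le n-1$.} We show that $W=w^\perp$ is trap-free for
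some $w\in e^\perp\setminus\{0\}$. Since $\dim e^\perp=n-1$, it is enough to
show that the vectors $w$ for which there is a trap $x\in N$ form a set of
dimension at most $n-2$.

If $T[x,x]\ne0$, then $w$ is proportional to $T[x,x]$. So $w$ belongs to
$\{\pm T[x',x']:x'\in N\}$, a set of dimension at most $\dim N\le n-2$.

If $T[x,x]=0$, then $T[x]$ is indefinite by admissibility, but it is
semidefinite on $W$. Hence $W+\ker T[x]\ne\R^n$, that is,
$w\perp\ker T[x]$. Partition the set $\{x\in N:\|x\|=1,\ T[x,x]=0\}$ into
finitely many semialgebraic manifolds, and let $x$ lie in one of them, $M$, of
dimension $j$. The kernel of $T[x]$ contains $e$, because $T[x]e=T[e]x=0$. It
contains $x$. It also contains the tangent space of $M$ at $x$, as one sees by
differentiating $T[x,x]=0$. That tangent space lies in $N\cap x^\perp$ and
$e\notin N$, so $\dim\ker T[x]\ge j+2$. The union of the spaces
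$(\ker T[x])^\perp$ over $x\in M$ thus has dimension at most
$j+(n-j-2)=n-2$, as required.

\emph{Suppose that $r=1$.} Then $\R^n=\R e\oplus N$, and in suitable
coordinates $f(t,z)=t^3+c(z)$. For $z\ne0$ the matrix $T_c[z]$ is nonzero. It
is not positive semidefinite, since otherwise $T[(1,z)]\succeq0$ would have
rank at least two. By compactness,
$\lambda_{\min}(T_c[z])\le-\kappa\|z\|$ for some $\kappa>0$. Let
$W:=\{t=\lambda z_1\}$ with $\lambda>0$. For $x=(t,z)$ and
$w=(\lambda v_1,v)\in W$,
\[
 T[x,x,w]=\lambda t^2v_1+T_c[z,z,v],\qquad
 T[x,w,w]=\lambda^2t\,v_1^2+T_c[z,v,v].
\]
A $W$-trap therefore satisfies $\lambda t^2\le\|T_c\|\,\|z\|^2$ and
$\kappa\|z\|\le\lambda^2|t|$. If $\lambda^3\|T_c\|<\kappa^2$, this forces
$x=0$. So $W$ is trap-free.

\medskip
From now on we assume that
\begin{equation}\label{eq:indef}
 T[x]\ \text{is indefinite, and so has rank at least two, for every }x\ne0 .
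\end{equation}
We also assume that every hyperplane has a trap, and we prove that $n=3$ and
that $f$ is equivalent to $x_1x_2x_3$.

By \eqref{eq:indef} and the separation theorem, some positive definite matrix
is orthogonal to $L$ for the trace inner product. After a change of variables
this matrix is $I$, that is, $f$ is harmonic. The orthogonal complement
$L^\perp$ of $L$ in the symmetric matrices has dimension $m:=n(n-1)/2$. Put
\[
 \cP:=\{P\in L^\perp:P\succeq0,\ \operatorname{rank}P=n-1\}.
\]

\medskip\noindent
$\bullet$ Step 2: $\dim\cP\ge m-1$.
Let $B_1,\dots,B_n$ be an orthonormal basis of $L$. These matrices are
traceless, so the mean of $(v^\tr B_iv)^2$ over $v\in\Sph^{n-1}$ is
$2/(n(n+2))$. Hence some unit $v$ satisfies
$\sum_i(v^\tr B_iv)^2\le2/(n+2)$. Let $C$ be the orthogonal projection of
$vv^\tr$ onto $L^\perp$. Since $n\ge3$,
\[
 \tau:=\|C\|_F^2=v^\tr Cv\ge\frac n{n+2}>\frac12 .
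\]
The largest eigenvalue of $C$ is at least $\tau$. If it were multiple, we
would get $\tau\ge2\tau^2$, which is false. So it is simple, and the same is
true for every $C'\in L^\perp$ near $C$. For such $C'$ the matrix
$\lambda_{\max}(C')I-C'$ belongs to $\cP$. Thus $\cP+\R I$ has interior points
in $L^\perp$, which proves the claim.

\medskip\noindent
$\bullet$ Step 3: traps for the range of a matrix in $\cP$.
Let $H$ be the range of some $P\in\cP$, and define the linear space
\[
 X_H:=\{x\in\R^n:T[x,h,h']=0\ \text{for all }h,h'\in H\}.
\]
We claim that $\{0\}\ne X_H\subset H$. Let $x$ be an $H$-trap. The matrix
$T[x]$ is positive semidefinite on $H$ and orthogonal to $P$, so $x\in X_H$.

If $x\notin H$, then $T[x]$ vanishes on $H\times H$ and, since $x$ is a trap,
on $\{x\}\times H$. So $H\subset\ker T[x]$, contrary to \eqref{eq:indef}.
Hence $x\in H$. If now $x'\in X_H\setminus H$, then
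$T[x,x',h]=T[x',x,h]=0$ for all $h\in H$. Again $H\subset\ker T[x]$, which is
impossible. This proves the claim.

Note also that a vector $x\ne0$ belongs to $X_H$ for at most two hyperplanes
$H$, because the equation of $H$ must divide the nonzero quadratic form
$T[x]$.

\medskip\noindent
$\bullet$ Step 4: a dimension count.
For $k\ge1$, let $\cZ_k$ be the set of hyperplanes $H$ that are ranges of
matrices in $\cP$ and satisfy $\dim X_H=k$. For $H\in\cZ_k$, the restrictions
to $H$ of the elements of $L$ form a space of dimension $n-k$. The symmetric
matrices with range in $H$ form a space of dimension $m$, so those that lie in
$L^\perp$ form a space of dimension $m-n+k$. By Step 2, there is a $k$ with
\[
 \dim\cZ_k+(m-n+k)\ge m-1,\qquad\text{that is,}\qquad\dim\cZ_k+k\ge n-1 .
\]
The set of pairs $(H,x)$ with $H\in\cZ_k$ and $x\in X_H\setminus\{0\}$ has
dimension $\dim\cZ_k+k$. Its projection to $x$ is at most two-to-one, so the
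image $Y\subset\R^n$ has dimension at least $n-1$. Since $X_H\subset H$, the
form $f$ vanishes on $Y$. Hence $\dim Y=n-1$.

\medskip\noindent
$\bullet$ Step 5: $f$ has a linear factor.
Let $M\subset Y$ be a connected smooth manifold of dimension $n-1$. If
$T[x,x]$ vanished identically on $M$, the tangent space of $M$ at $x$ would
lie in $\ker T[x]$, contrary to \eqref{eq:indef}. After shrinking $M$ we may
thus assume that $\nabla f\ne0$ on $M$.

Let $x\in M$, say $x\in X_H$. As $x\in H$, we have $T[x,x,h]=0$ for all
$h\in H$. So $H$ is the tangent space of $M$ at $x$. The second fundamental
form of $M$ at $x$ is proportional to the restriction of $T[x]$ to $H$, which
is zero. Therefore $M$ is an open subset of an affine hyperplane, namely
$x+H=H$. It follows that $f$ vanishes on $H$.

\medskip\noindent
$\bullet$ Step 6: the reducible case.
Write $f(t,y)=t(\alpha t^2+t\,\beta^\tr y+y^\tr By)$ with $B$ symmetric. If
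$Bv=0$, the derivative of $f$ in the direction $(0,v)$ is the semidefinite
form $(\beta^\tr v)t^2$, and \eqref{eq:indef} gives $v=0$. So $B$ is
invertible. After completing the square and diagonalizing,
\[
 f(t,y)=t\Bigl(\alpha t^2+\sum_{i=1}^{n-1}\epsilon_iy_i^2\Bigr),
 \qquad\epsilon_i=\pm1,
\]
with a new value of $\alpha$. By \eqref{eq:indef} applied to $x=(1,0)$, the
list $(3\alpha,\epsilon_1,\dots,\epsilon_{n-1})$ contains both signs.

Suppose that this list has at least three nonzero entries. Two of them have
the same sign, and one of these two is some $\epsilon_i$, say $\epsilon_1$.
Then $D:=\operatorname{diag}(3\alpha,\epsilon_2,\dots,\epsilon_{n-1})$ is
still indefinite. Let $x=(t,y)$ be a trap for $H:=\{y_1=0\}$. The first-order
conditions read
\[
 3\alpha t^2+\sum_i\epsilon_iy_i^2=0,\qquad ty_i=0\quad(i\ge2).
\]
The restriction of $3T[x]$ to $H$ has diagonal $tD$, and its only possibly
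nonzero off-diagonal entries are the numbers $\epsilon_iy_i$, $i\ge2$. If
$t\ne0$, this matrix equals $tD$ and is indefinite. If $t=0$, its diagonal
vanishes, so semidefiniteness forces $y_i=0$ for $i\ge2$; the first equation
then gives $x=0$. Thus $H$ has no trap, contrary to our assumption.

So the list has exactly two nonzero entries. This means that $n=3$,
$\alpha=0$ and $f=\pm t(y_1^2-y_2^2)$, which is equivalent to $x_1x_2x_3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\begin{proof}
Fix the constants
\[
 \gamma:=\frac1{100},\qquad\delta:=\frac\gamma{36},\qquad
 \theta:=\frac\delta{32},\qquad\rho:=\frac\theta{12}.
\]
A GOE matrix is a centered symmetric Gaussian matrix whose entries on and
above the diagonal are independent, with variance $2$ on the diagonal and $1$
above it. The semicircle law on $[-2,2]$ gives mass $0.342\ldots>1/3$ to
$(1/2,2]$. The large deviation principle of Ben Arous and Guionnet \cite{BAG}
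therefore yields $c_0>0$ such that, for large $k$:
\begin{itemize}
\item[($*$)] with probability at least $1-\exp(-c_0k^2)$, a $k\times k$ GOE
matrix has at least $k/3$ eigenvalues above $\sqrt k/2$ and at least $k/3$
eigenvalues below $-\sqrt k/2$.
\end{itemize}
The use of the speed $k^2$ to control the Hessian uniformly on the sphere is
borrowed from Subag \cite{Subag2021}.

\medskip\noindent
$\bullet$ Step 1: the norm of $T$ and the set $\Lambda$.
For unit $x,x'$ we have
$\mathbb E(f(x)-f(x'))^2=2-2(x^\tr x')^d\le d\|x-x'\|^2$. The
Sudakov--Fernique inequality gives $\mathbb E\max f\le\sqrt{dn}\le2\sqrt n$.
By Banach's theorem $\|T\|=\max|f|$ on the sphere \cite{Banach}. Gaussian
concentration then shows that, with probability at least $1-2\exp(-n/2)$,
\begin{equation}\label{eq:norm}
 \|T\|\le3\sqrt n,\qquad\text{and hence}\qquad
 \|T[x^{d-2}]-T[x'^{\,d-2}]\|_{\rm op}\le6\sqrt n\,\|x-x'\|
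\end{equation}
for all unit $x,x'$.

Let $e_1$ be the first coordinate vector. The spherical gradient $G$ of $f$ at
$e_1$ has law $N(0,dI_{n-1})$, and $f(e_1)$ is standard normal. Outside an
event of exponentially small probability, $\|G\|\ge\sqrt n$ and
$f(e_1)\le(\frac1{96}-\frac1{100})\sqrt n$. The function
\[
 h(s):=f\bigl(\cos s\;e_1-\sin s\;G/\|G\|\bigr)
\]
is a trigonometric polynomial of degree at most $4$, with $h'(0)=-\|G\|$. By
Bernstein's inequality and \eqref{eq:norm}, $|h''|\le48\sqrt n$. Thus
$h(1/48)\le f(e_1)-\sqrt n/96\le-\gamma\sqrt n$, and $\Lambda\ne\emptyset$.

\medskip\noindent
$\bullet$ Step 2: a subspace attached to a fixed point.
Let $p,q$ be unit vectors and $\sigma:=(d(d-1))^{-1/2}\ge12^{-1/2}$. For
$u,v\perp p$ and arbitrary $u',v'$, symmetrization of \eqref{eq:kostlan} gives
\begin{equation}\label{eq:cov}
 \mathbb E\,T[q^{d-2},u,v]\,T[p^{d-2},u',v']
 =\sigma^2(p^\tr q)^{d-2}\bigl((u^\tr u')(v^\tr v')+(u^\tr v')(v^\tr u')\bigr).
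\end{equation}
In particular the restriction $S_p$ of $T[p^{d-2}]$ to $p^\perp$ is $\sigma$
times a GOE matrix. By ($*$), for large $n$ and outside an event of
probability $\exp(-c_0(n-1)^2)$, it has at least $\lceil n/4\rceil$
eigenvalues above $\sqrt n/8$ and as many below $-\sqrt n/8$.

Group corresponding orthonormal eigenvectors into $\lceil n/4\rceil$ pairs,
with one of each sign in every pair. In the plane spanned by each pair, choose
a unit vector with Rayleigh quotient $-\theta\sqrt n$. (This is the classical
construction of a round section of an ellipsoid.) The planes are mutually
orthogonal and invariant under $S_p$. So the chosen vectors span a subspace
$N_p\subset p^\perp$, a measurable function of $S_p$, with
\begin{equation}\label{eq:scalar}
 \dim N_p=\lceil n/4\rceil,\qquad
 T[p^{d-2},v,v]=-\theta\sqrt n\,\|v\|^2\quad(v\in N_p).
\end{equation}

\medskip\noindent
$\bullet$ Step 3: negative curvature at a second fixed point.
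Let $t:=p^\tr q$ and assume that $1-t^2\ge\delta^2$. By \eqref{eq:cov}, the
restriction of
\[
 D:=T[q^{d-2}]-t^{d-2}\,T[p^{d-2}]
\]
to $\{p,q\}^\perp$ is uncorrelated with $S_p$, hence independent of it. It is
distributed as $\sigma(1-t^{2d-4})^{1/2}$ times a GOE matrix, and this factor
is at least $\sigma\delta$.

Condition on $S_p$, and apply ($*$) to $D$ on $N_p\cap q^\perp$, whose
dimension is at least $n/5$. Since $\sigma/(2\sqrt5)>1/16$, we have
$D\preceq-\frac\delta{16}\sqrt n\,I=-2\theta\sqrt n\,I$ on some
three-dimensional subspace, outside an event of probability
$\exp(-c_0n^2/25)$. With \eqref{eq:scalar} this gives
\begin{equation}\label{eq:threedim}
 T[q^{d-2}]\preceq-\theta\sqrt n\,I\quad
 \text{on a three-dimensional subspace of }N_p .
\end{equation}

\medskip\noindent
$\bullet$ Step 4: uniformity.
Fix a $\rho$-net of the sphere with $\exp(O(n))$ points. By a union bound,
with probability at least $1-\exp(-cn)$ the conclusions of Step 1 hold,
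\eqref{eq:scalar} holds for all net points $p$, and \eqref{eq:threedim} holds
for all pairs of net points with $1-(p^\tr q)^2\ge\delta^2$. We work on this
event.

Let $e\in\Lambda$, let $p$ be a net point with $\|p-e\|\le\rho$, and put
\[
 S:=T[e^{d-2}],\qquad N:=N_p\cap\{e,Se\}^\perp,\qquad
 Z:=(\R e\oplus N)^\perp .
\]
For $s\in\R$ and $y\in N$, relations \eqref{eq:norm} and \eqref{eq:scalar}
give
\begin{equation}\label{eq:hyp1}
 (se+y)^\tr S(se+y)=s^2f(e)+y^\tr Sy
 \le-\frac\theta2\sqrt n\,(s^2+\|y\|^2).
\end{equation}

Next let $x$ be a unit vector, and let $q$ be a net point with
$\|q-x\|\le\rho$. If $1-(p^\tr q)^2<\delta^2$, then $x$ is within
$\sqrt2\,\delta+2\rho\le3\delta$ of $e$ or of $-e$. In that case
\begin{equation}\label{eq:hyp2}
 x^\tr Sx\le f(e)+18\delta\sqrt n\le-\frac\gamma2\sqrt n .
\end{equation}
Otherwise \eqref{eq:threedim} applies. As $N$ has codimension at most two in
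$N_p$, it contains a unit vector $v$ of the subspace in \eqref{eq:threedim},
and
\begin{equation}\label{eq:hyp3}
 T[x^{d-2},v,v]\le(-\theta+6\rho)\sqrt n=-\frac\theta2\sqrt n .
\end{equation}
By \eqref{eq:hyp1}--\eqref{eq:hyp3}, the form $f/(3\sqrt n)$ satisfies the
hypotheses of Proposition \ref{prop:three} with the absolute constant
$\eta=\theta/6$. The theorem follows.
\end{proof}

\begin{remark}
The net may be obtained by rounding unit vectors to a grid of mesh
$\rho/\sqrt n$ and normalizing. With $e$ as in Step 1, the matrix $A$ is then
computed from the gradient of $f$ at $e_1$, the eigendecomposition of one
Hessian, and the vector $Se=\nabla f(e)/d$. We have not tried to optimize $a$
and $b$.
\end{remark}

\end{document}
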